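\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Noise Folding with Limited Memory:\\ Arbitrary Dictionaries under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a noisy signal of length $p$ is compressed to $n$ linear measurements, its signal-to-noise ratio drops by a factor of order $p/n$. We ask how much of this noise folding remains when the measurement matrix is replaced by an arbitrary nonlinear, adaptive sensor that reads samples one at a time and retains $m$ bits. For Gaussian noise and independent uniform sampling positions, we answer this question for every finite dictionary. A single quantity determines whether the sensor can identify an unknown element, up to factors in the sample size, memory and noise level that are polylogarithmic in the size of the problem, including the number of dictionary elements. Within these factors, an optimal sensor needs only a comparator, a gated buffer, and a bank of correlators with memoryless nonlinearities. The lower bound extends to the case where each coordinate is read once, in random order. In that case, for bounded $s$-sparse signals in the Fourier or Hadamard basis and $s\log^2p\lesssim m\le p$, linear measurements are optimal up to logarithms and the folding factor is $p/m$.

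\medskip
\noindent{\bf Keywords:} Compressed sensing, noise folding, nonlinear measurements, memory--sample tradeoffs, random sampling.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a sparse vector $x\in\R^p$ from $n\ll p$ linear measurements. If white noise enters before the measurements are taken, the data are
\begin{equation}\label{cs}
y=A(\Phi x+\sigma_0z),
\end{equation}
where $A$ is an $n\times p$ matrix and $\Phi$ is an orthonormal basis. Arias-Castro and Eldar \cite{AE} showed that, for the usual choices of $A$, this behaves like a model with measurement noise of variance $(p/n)\sigma_0^2$. The effect is called noise folding; see also \cite{DLTB}. It is not removed by choosing another matrix \cite{CD}, or by choosing the rows adaptively \cite{ACD}.

These results leave open whether folding is caused by linearity, and what replaces $p/n$ for other classes of signals. The first question needs a constraint other than the number of outputs, since an unrestricted nonlinear sensor could store the whole signal, denoise it, and only then compress. The natural constraint is memory. A device that computes \eqref{cs} holds $n$ running sums and nothing else. We therefore allow a sensor to do anything at all with each incoming sample, provided that it keeps only $m$ bits.

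Our main result, Theorem~\ref{thm:main}, describes the performance of the best such sensor for \emph{every} finite set of signals, when the noise is Gaussian and the sampling positions are independent and uniform. No incoherence, isometry or randomness is assumed of the signals. The answer is the sum of the rates of three elementary circuits, evaluated on the least favorable subset of signals. It is sharp up to polylogarithmic factors in the sample size, memory and noise level. Two applications show what it gives. For the Fourier and Hadamard bases, the law $p/m$ holds for all sensors, even when each coordinate is read exactly once in random order (Corollary~\ref{cor:flat}). For block transforms, the folding factor passes through three regimes, one of which is $\sqrt{p/m}$ (Corollary~\ref{cor:block}).

Memory lower bounds in statistics have mostly been proved for particular families. One approach passes through communication complexity \cite{Shamir,SD,BGMNW}. The closest result of this kind is due to Dagan and Shamir \cite{DS}. It treats $N$ nearly uncorrelated distributions, allows several passes, and in the pairwise uncorrelated case asks that the likelihood ratios be within an inverse power of $N$ of one. A second approach, begun by Raz \cite{Raz}, treats parities and other extractor matrices \cite{GRT,GKLR}. The optimal dependence on the noise for parities was obtained recently \cite{LPN}, and further tradeoffs for noisy labels appear in \cite{labels}. Statistical queries describe learning with little communication per sample \cite{SVW}, and noiseless learning with bounded memory in some regimes \cite{GLM}. Hypothesis selection with bounded memory has been studied in the worst case over families \cite{ABS}. We are not aware of an earlier result that determines the tradeoff, up to logarithms, for each individual family.

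Our lower bound truncates the likelihood ratio of the memory state, an idea that goes back to \cite{Raz}. The difficulty is to control the total loss from truncation when the signals have no structure. We do this by truncating on a binary tree of time intervals, and by proving a selection inequality (Proposition~\ref{prp:select}) in which the three rates suffice. Its proof uses Maurey's sampling argument, as in the analysis of subsampled Fourier matrices \cite{RV,HR}. The upper bound is a halving scheme of the kind used in query learning \cite{Heg}.

\section{Noise Folding with Limited Memory}

\subsection{Problem Formulation}

Let $\Theta\subset\R^p$ be a set of $N\ge2$ signals. An unknown $\theta\in\Theta$ is observed through
\begin{equation}\label{model}
y_i=\theta(t_i)+\sigma_0z_i,\qquad i=1,\dots,T,
\end{equation}
where the $z_i$ are independent standard normal variables, independent of the positions $t_i\in[p]=\{1,\dots,p\}$. Under \emph{uniform sampling} the positions are independent and uniform. In a \emph{random sweep}, $T=p$ and the positions form a uniform random permutation. A sweep presents the vector $\theta+\sigma_0z$ of \eqref{cs} one coordinate at a time.

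An \emph{$m$-bit sensor} starts from a fixed state $M_0$ and updates it by
\[
M_i=F_i(M_{i-1},t_i,y_i)\in\{0,1\}^m.
\]
Its output is a function of $M_T$. The maps $F_i$ are arbitrary measurable functions that may depend on $\Theta$, on $\sigma_0$ and on an independent random seed. The sensor \emph{identifies} $\Theta$ if it outputs $\theta$ with probability at least $2/3$, for each $\theta\in\Theta$.

Throughout, $L=\log(2NpTm)$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\E_t$ and $\P_t$ for averages over a uniform $t\in[p]$, $\circ$ for the entrywise product, and $[u]_a$ for $u$ clipped to $[-a,a]$.

\subsection{Equivalent Formulation}

Fix a noise scale $\sigma$, a subset $D\subseteq\Theta$ with $|D|\ge2$, and a reference signal $f\in\R^p$. For $\theta\in D$ and $S\subseteq D$, put
\[
d_\theta(t)=\Big[\frac{\theta(t)-f(t)}{\sigma}\Big]_1,\qquad w_S(t)=\sum_{\theta\in S}d_\theta(t)^2 .
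\]
Let $K$ be the $D\times D$ matrix with entries $\E_t\exp(d_\theta(t)d_{\theta'}(t))$, and let $\Pi$ be the orthogonal projection onto the vectors in $\R^D$ with zero sum. Define
\begin{align*}
\alpha&=\frac1{|D|}\sum_{\theta\in D}\P_t\big(|d_\theta(t)|=1\big),\\
\beta&=\frac1{|D|}\max_{S\subseteq D}\ \E_t\big[w_S(t)\,1\{w_S(t)\ge|S|/m\}\big],\\
\lambda&=\frac1{|D|}\times\big(\text{sum of the $m$ largest eigenvalues of }\Pi K\Pi\big).
\end{align*}
If $m>|D|$, all eigenvalues are included. Each of these is the rate at which a simple circuit eliminates candidates. A \emph{comparator} waits for one sample that stands above the noise, and has rate $\alpha$. A \emph{gated buffer} stores only the samples at positions that are informative about a trial set $S$, and has rate $\beta$. A \emph{correlator bank} accumulates $m$ sums $\sum_ig(t_i,y_i)$, and has rate $\lambda$. The functions $g$ may be nonlinear in $y$, which accounts for the exponential in $K$. Finally, set
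\begin{equation}\label{J}
J(\Theta,m,\sigma)=\inf_{D,f}\,(\alpha+\beta+\lambda).
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds under uniform sampling, for every finite $\Theta$ with $N\ge2$, all $m,T\ge1$ and all $\sigma>0$. Let $J=J(\Theta,m,\sigma)$.
\begin{enumerate}
\item[(a)] If $TJ\ge CL^3$ and $\sigma_0\le\sigma/(C\sqrt L)$, then some sensor with $CL^3m$ bits identifies $\Theta$.
\item[(b)] If $TJ<1/20$ and $\sigma_0\ge CL^5\sigma$, then no $m$-bit sensor identifies $\Theta$.
\end{enumerate}
\end{thm}

Thus $1/J$ is the number of samples needed, once the memory and the noise level are adjusted by powers of $L$. The statement is most informative when $\log N$ is polylogarithmic in $p$. We make no claim about running time. Part (a) is proved in Section~\ref{sec:upper} and part (b) in Section~\ref{sec:lower}.

\section{Sensing by Elimination}\label{sec:upper}

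\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Rescale so that $\sigma=1$. With probability at least $9/10$, all samples satisfy $|\sigma_0z_i|\le1/4$. The sensor maintains a candidate set $D$, initially $\Theta$, and works in rounds until one candidate is left. A round ends either in a \emph{default}, whose new candidate set is determined by $D$ alone, or in a \emph{jump}, which removes at least a third of $D$. Only jumps have to be recorded.

\emph{The comparator.} Given $D$, choose each $f(t)$ so that
\begin{equation}\label{huber}
\sum_{\theta\in D}d_\theta(t)=0 .
\end{equation}
This is Huber's center \cite{Huber}, and it exists by continuity. Subtract $f(t)$ from each incoming sample and call the result $y$. If $|y|\ge3/4$, end the round with a jump to
\[
\{\theta\in D:\ \mathrm{sign}(y)\,d_\theta(t)\ge1/2\}.
\]
This set contains the true signal. By \eqref{huber} and $d_\theta\ge-1$, it has at most $2|D|/3$ elements.

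The comparator fires whenever the true signal has $|d_\theta(t)|=1$. Hence, in bounding the probability of error of a round in which it does not fire, we may assume that the samples are $y=d_\theta(t)+\sigma_0z$.

Let $r$ be the largest of $\alpha,\beta,\lambda$ for this pair $(D,f)$, so that $r\ge J/3\ge1/T$. We use the following fact. If $0\le X\le4e$, $u_0\ge r/2$ and $\E(X-u_0)_+\ge r/2$, then there is $u\ge u_0$ for which
\begin{equation}\label{level}
q:=\P(X\ge u)\ge\frac{J}{CLu}.
\end{equation}
Otherwise $\int_{u_0}^{4e}\P(X\ge u)\,du$ would be less than $r/2$. In each of the three cases below, the round lasts at most $CL/u$ samples.

\emph{Case $r=\alpha$.} Apply \eqref{level} with $u_0=r/2$ to $X_\theta=\P_t(|d_\theta(t)|=1)$, with $\theta$ uniform in $D$. If the comparator is silent for $CL/u$ samples, the default removes every $\theta$ with $X_\theta\ge u$. This is a fraction $q$ of $D$. The true signal is removed with probability at most $e^{-CL}$.

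In the other two cases we map each $\theta\in D$ to a vector $v_\theta$ in a Hilbert space, and apply \eqref{level} to $X=\|v_\theta-v_{\theta'}\|^2$, with $\theta,\theta'$ independent and uniform in $D$. A \emph{test direction} is a normalized nonzero difference $g$ of two of the $v_\theta$. For each $g$ we exhibit a one-sample estimate of $\ip g{v_\theta}$ that is unbiased and has bounded second moment.

\emph{Case $r=\beta$.} Let $S$ attain the maximum in $\beta$, and put
\[
R=\{t:w_S(t)\ge|S|/m\},\qquad v_\theta=1_Rd_\theta\in L^2(\P_t),\qquad u_0=\frac{|D|\beta}{2|S|}.
\]
Since $\sum_{\theta\in S}\|v_\theta\|^2=|D|\beta$, we have $\E(\|v_\theta\|^2-u_0)_+\ge\beta/2$. The $v_\theta$ have mean zero by \eqref{huber}, so Jensen's inequality gives $\E(X-u_0)_+\ge\beta/2$, and \eqref{level} applies.

The estimate is $g(t)y$. Its second moment is at most $2$, and it vanishes for $t\notin R$. Moreover $\P_t(R)|S|/m\le|D|\beta$, that is, $\P_t(R)\le2mu_0$. So at most $CLm$ of the $CL/u$ samples fall in $R$, except with probability $e^{-CL}$. The sensor stores these samples.

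\emph{Case $r=\lambda$.} Work in $L^2(Q)$, where $Q=\P_t\otimes N(0,1)$. The functions
\[
\Lambda_\theta(t,y)=\exp\big(d_\theta(t)y-d_\theta(t)^2/2\big)
\]
have Gram matrix $K$. Let $v_\theta$ be the projection of $\Lambda_\theta$ onto the top $m$ principal directions of this family after centering. Then $\E X=2\lambda$ and $X\le4e$, so \eqref{level} applies with $u_0=\lambda$.

For a unit vector $g$ in the span of these directions, the estimate is
\[
\tilde g(t,y)=\E\,g\big(t,\,y+\sqrt{1-\sigma_0^2}\,Z\big),\qquad Z\sim N(0,1).
\]
Its mean is $\ip g{\Lambda_\theta}=\ip g{v_\theta}$. The Cauchy--Schwarz inequality, applied to the density of $N(y,1-\sigma_0^2)$ with respect to $N(0,1)$, gives
\[
\tilde g(t,y)^2\le2e^{y^2}\,\E\,g(t,Z)^2 .
\]
Since $|d_\theta|\le1$ and $\sigma_0\le1/4$, the second moment of $\tilde g$ is at most $C$. Also $|\tilde g|\le C\sqrt p$ when $|y|\le1$. The map $g\mapsto\tilde g$ is linear, so it suffices to accumulate $\tilde g$ for at most $m$ basis vectors.

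\emph{End of the round in these two cases.} Split the round into $CL$ groups of $\lceil C/u\rceil$ samples, and take the median of the group means. Except with probability $N^2e^{-CL}$, the resulting estimates $\hat a_g$ are within $\sqrt u/8$ of $\ip g{v_\theta}$ for all test directions. This remains true when all stored numbers are rounded to $CL$ bits, because $u\ge1/(2T)$. So the set
\[
D_1=\{\theta\in D:\ |\ip g{v_\theta}-\hat a_g|\le\sqrt u/8\ \text{ for all test directions } g\}
\]
contains the true signal. Its diameter, measured between the vectors $v_\theta$, is at most $\sqrt u/4$. If $|D_1|\le|D|/2$, jump to $D_1$.

Otherwise, default to the union $D_0$ of all subsets of $D$ that have more than $|D|/2$ elements and diameter at most $\sqrt u/4$. This union contains $D_1$ and depends only on $D$. Any two of these subsets intersect, so $D_0$ has diameter at most $\sqrt u/2$. Every pair with $X\ge u$ therefore has a member outside $D_0$, and $|D_0|\le(1-q/2)|D|$.

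\emph{Accounting.} By \eqref{level}, a round that leads from $D$ to $D'$ uses at most
\[
CL/u\le CL^2q/J\le CL^2J^{-1}\log(|D|/|D'|)
\]
samples. The total is at most $CL^3/J\le T$. There are fewer than $N$ rounds, so the total error probability is below $1/3$. A round uses $CL^2m$ bits, and there are at most $CL$ jumps. The times and stored data of the jumps, together with the index $i$, determine the current round and candidate set. Hence $CL^3m$ bits suffice.
\end{proof}

\section{Limits of Nonlinear Sensors}\label{sec:lower}

We prove the lower bound in a wider setting. The positions may be any random sequence with
\begin{equation}\label{gamma}
\P(t_i=t\mid t_1,\dots,t_{i-1})\le\gamma_i/p\qquad\text{for all }t,
\end{equation}
where the $\gamma_i$ are deterministic. We write $\Gamma_I=\sum_{i\in I}\gamma_i$ and $\Gamma=\Gamma_{[T]}$. Uniform sampling has $\Gamma=T$, and a random sweep has $\Gamma\le p(1+\log p)$. We also let $F_i$ depend on all of $t_1,\dots,t_i$ free of charge. By conditioning on the seed, we may assume that the sensor is deterministic.

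We first treat a general model of weak observations, with $N\ge2$ hypotheses. Only $L\ge\log(2NTm)$ is used. Given the positions, the $y_i$ are independent. Their laws are $\nu_{t_i}$ under a reference measure $P_0$, and $(1+\xi_j(t_i,\cdot))\nu_{t_i}$ under $P_j$, $j\in[N]$. Thus the vector $\xi(t,y)\in\R^N$ has mean zero given $t$. For $t$ uniform and $y\sim\nu_t$, we assume the following, with parameters $0<\eta\le1$ and $r\ge0$.
\begin{enumerate}
\item[(i)] $\|\xi\|_\infty\le\eta$.
\item[(ii)] The $m$ largest eigenvalues of $\E\,\xi\xi^T$ sum to at most $Nr$.
\item[(iii)] For each $S\subseteq[N]$, $\ \E\big[\|\xi_S\|^2\,1\{\|\xi_S\|^2\ge\eta^2|S|/m\}\big]\le Nr$.
\end{enumerate}
Here $\xi_S$ is the restriction of $\xi$ to $S$. In the next two subsections, all expectations are under $P_0$.

\subsection{Selection Analysis}

The first proposition says that $O(m)$ bits cannot single out a large set of hypotheses in whose favor much evidence has accumulated. It holds even if the evidence is reweighted as it arrives.

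\begin{prp}\label{prp:select}
Assume (i)--(iii). Let $I\subseteq[T]$ be an interval, let $H_i\in[0,3]^N$ be a function of the first $i-1$ samples, and put $W=\sum_{i\in I}H_i\circ\xi(t_i,y_i)$. Let $S\subseteq[N]$ be a function of the data that takes at most $4^m$ values for each fixed sequence of positions. Then, for absolute constants $C_0$ and $C$,
\[
\E\ip{\one_S}W\le C_0\eta L^3\,\E|S|+\frac{CL\,\Gamma_INr}{\eta}+\frac1{1000\,T}.
\]
\end{prp}

\begin{proof}
\emph{Step 1: reductions.} Given the positions, let $(y_i')$ be an independent copy of $(y_i)$, and put $\zeta_i=(\xi(t_i,y_i)-\xi(t_i,y_i'))/2$. Neither $S$ nor $H_i$ depends on the copy, so
\[
\E\ip{\one_S}W=2\,\E\Big\langle\one_S,\sum_{i\in I}H_i\circ\zeta_i\Big\rangle .
\]
The analogous vector $\zeta$ with $t$ uniform satisfies (i) and (ii). It satisfies (iii) with $2r$ in place of $r$, because $\|\zeta_S\|^2$ is at most the larger of the two copies of $\|\xi_S\|^2$. Let $\E_i$ and $\P_i$ denote conditioning on all variables with index below $i$. By \eqref{gamma}, $\E_iF(\zeta_i)\le\gamma_i\E F(\zeta)$ for every $F\ge0$.

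Write $\zeta=\zeta'+\zeta''$, where $\zeta''$ is the projection onto the top $m$ eigenvectors of $\E\zeta\zeta^T$. Then $\E\|\zeta''\|^2\le Nr$, and $\E\zeta'\zeta'^T$ has operator norm at most $Nr/m$. The sum $W''=\sum_iH_i\circ\zeta_i''$ is a martingale, so
\begin{equation}\label{top}
\ip{\one_S}{W''}\le\eta|S|+\|W''\|^2/\eta,\qquad\E\|W''\|^2\le9\Gamma_INr .
\end{equation}

\emph{Step 2: the cost of selection.} For a fixed nonempty $S$, define
\[
X_i=\ip{\one_S}{H_i\circ\zeta_i'},\qquad b=\frac{270\,\eta|S|}{m},\qquad\Psi(u)=\min\{u^2/b,\,|u|\}.
\]
Given all positions and all earlier observations, $X_i$ is symmetric. Since $\cosh(u/b)\le\exp(\Psi(u)/b)$, the variable $\exp(\sum_i(X_i-\Psi(X_i))/b)$ has mean at most one given the positions. Take a union bound over the $4^m$ possible sets. With probability at least $1-e^{-20L}$, the selected set satisfies
\begin{equation}\label{selfnorm}
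\sum_iX_i\le\sum_i\Psi(X_i)+b(2m+20L)\le\sum_i\Psi(X_i)+C\eta L|S| .
\end{equation}
It remains to bound $\sum_i\Psi(X_i)$. We do this for all $S$ simultaneously.

The entries of $\zeta'$ need not be small, so we introduce
\[
u_i=H_i\circ(\zeta_i-[\zeta_i'']_\eta),\qquad U_i=\ip{\one_S}{u_i},\qquad e_i=3\|\zeta_i''\|^2/\eta,
\]
with clipping applied entrywise. Then $\|u_i\|_\infty\le6\eta$, $|X_i-U_i|\le e_i$ and $\E_ie_i\le3\gamma_iNr/\eta$. Call $a$ a \emph{level} if $a/b$ is an integer power of $2$ and $b/(2T)\le a\le6\eta|S|$. There are at most $CL$ levels. Since $\Psi$ is $2$-Lipschitz and $\Psi(2a)\le4\Psi(a)$,
\begin{equation}\label{layers}
\sum_i\Psi(X_i)\le2\sum_ie_i+b+4\sum_{\text{levels }a}\Psi(a)\,\#\{i:|U_i|\ge a\}.
\end{equation}

\emph{Step 3: counting large increments.} Fix the size $|S|$ and a level $a$. Put $\kappa=\min\{1,a/b\}$, so that $\Psi(a)=\kappa a$. For any $S'\subseteq[N]$, let
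\[
G_i(S')=|\ip{\one_{S'}}{u_i}|+\frac\kappa\eta\sum_{j\in S'}u_i(j)^2 .
\]
Let $q=\min\{1,C_1L\eta/\Psi(a)\}$, where $C_1$ is a large constant, and put
\[
Z(S')=\#\{i:G_i(S')\ge qa/2\}-2\sum_i\P_i\big(G_i(S')\ge qa/2\big).
\]
Since $1+(e-1)\pi\le e^{2\pi}$ for $\pi\in[0,1]$, we have $\E e^{Z(S')}\le1$. Also $Z(\emptyset)=0$. There are at most $N^k$ sets of size $k$. By a union bound, with probability at least $1-e^{-20L}$,
\begin{equation}\label{Z}
Z(S')\le CL|S'|\qquad\text{for all $S'$, all sizes $|S|$ and all levels $a$.}
\end{equation}

Now fix an outcome satisfying \eqref{Z}, and any set $S$. Form $S'$ by keeping each element of $S$ independently with probability $q$. For every possible value of $u_i$, we claim that
\begin{equation}\label{maurey}
|G_i(S')/q-G_i(S)|\le(G_i(S)+a)/4
\end{equation}
with probability at least $1-1/(2T)$ over $S'$. This is trivial if $q=1$. Otherwise, each of the two sums in $G_i(S)$ has terms bounded by $36\eta$, whose squares add up to at most $36\eta G_i(S)/\kappa$. Bernstein's inequality bounds the left side of \eqref{maurey}, with the required probability, by
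\[
C\sqrt{\frac{L\eta G_i(S)}{\kappa q}}+\frac{CL\eta}q\le C\sqrt{\frac{aG_i(S)}{C_1}}+\frac{Ca}{C_1}.
\]
This proves the claim when $C_1$ is large.

Under \eqref{maurey}, $G_i(S)\ge a$ implies $G_i(S')\ge qa/2$, and the latter implies $G_i(S)\ge a/5$. We average \eqref{Z} over $S'$ and use $|U_i|\le G_i(S)$ to obtain
\[
\#\{i:|U_i|\ge a\}\le4\sum_i\P_i\big(G_i(S)\ge a/5\big)+2+CLq|S| .
\]
Multiplying by $\Psi(a)\le6\eta|S|$ gives
\begin{equation}\label{count}
\Psi(a)\,\#\{i:|U_i|\ge a\}\le4\sum_i\Psi(a)\,\P_i\big(G_i(S)\ge a/5\big)+C\eta L^2|S| .
\end{equation}

\emph{Step 4: the conditional probabilities.} Let $w=\|(\zeta_i)_S\|^2$. Since $\sum_{j\in S}u_i(j)^2\le18w+18\|\zeta_i''\|^2$, we have $G_i(S)\le|X_i|+7e_i+18\kappa w/\eta$. So $G_i(S)\ge a/5$ implies one of
\[
|X_i|\ge a/15,\qquad e_i\ge a/105,\qquad w\ge\eta\max\{a,b\}/270 .
\]
For the first event, use $\Psi(a)\le a^2/b$ and $\E_iX_i^2\le9\gamma_i|S|Nr/m$. For the second, use $\Psi(a)\le a$ and Markov's inequality. The third implies both $w\ge\eta^2|S|/m$ and $\Psi(a)\le270w/\eta$, so (iii) applies. In each case, $\Psi(a)$ times the conditional probability is at most $C\gamma_iNr/\eta$.

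Substituting in \eqref{count}, and then in \eqref{layers}, we find that for all $S$,
\[
\sum_i\Psi(X_i)\le C\eta L^3|S|+CL\,\Gamma_INr/\eta+2\sum_ie_i .
\]
Combine this with \eqref{top} and \eqref{selfnorm}, and take expectations. The exceptional events have total probability at most $2e^{-20L}$. Since $2\ip{\one_S}{\sum_iH_i\circ\zeta_i}\le6NT$, they contribute less than $1/(1000T)$.
\end{proof}

\subsection{Likelihood Analysis}

From now on we fix
\[
\tau=\frac1{40L},\qquad\eta=\frac{\tau}{C_0L^3}.
\]
Let $P_j^M$ denote the joint law of the positions and of $M_T$ under $P_j$.

\begin{prp}\label{prp:weak}
Assume (i)--(iii) with this value of $\eta$. Then every $m$-bit sensor satisfies
\[
\frac1N\sum_{j=1}^N\TV(P_j^M,P_0^M)\le\frac1{20}+\frac{CL^2\,\Gamma r}{\eta}.
\]
\end{prp}

\begin{proof}
Bisect $[T]$ repeatedly. This gives a binary tree of fewer than $2T$ intervals, of depth at most $2L$. For a node $I=(a,b]$, let $\E^I$ denote conditional expectation given all positions and the two states $M_a,M_b$.

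We use the Markov property in the following form. Suppose that $I$ has children $I_1=(a,k]$ and $I_2=(k,b]$. Given the positions and $M_a,M_k,M_b$, the observations in $I_1$ and in $I_2$ are independent. Their laws are those described by $\E^{I_1}$ and $\E^{I_2}$.

The likelihood ratios of the transition from $M_a$ to $M_b$, given the positions, form the vector
\[
\ell_I=\E^I\prod_{i\in I}\big(\one+\xi(t_i,y_i)\big),
\]
where the product is entrywise. The Markov property gives $\ell_I=\E^I[\ell_{I_1}\circ\ell_{I_2}]$. Define a truncated version recursively by
\[
\tilde h_I=\begin{cases}\ell_I&\text{if $I$ is a leaf},\\ \E^I[h_{I_1}\circ h_{I_2}]&\text{otherwise},\end{cases}
\qquad h_I=\min\{\tilde h_I,1+\tau\},\qquad\delta_I=\tilde h_I-h_I .
\]
By induction, $0\le h_I\le\ell_I$, and $h_I$ is a function of $M_a$, $M_b$ and $t_1,\dots,t_b$.

For $i\in I$, consider the path in the tree from $I$ down to the leaf $\{i\}$. Let $H_{I,i}$ be the product of the vectors $h_{I'}$ over the left siblings $I'$ of the nodes on this path below $I$. It is a function of the first $i-1$ samples, and its entries lie in $[0,(1+\tau)^{2L}]\subset[0,3]$. Put
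\[
W_I=\sum_{i\in I}H_{I,i}\circ\xi(t_i,y_i),\qquad g_I=\E^IW_I .
\]
Then $W_I=W_{I_1}+h_{I_1}\circ W_{I_2}$, and the Markov property gives $g_I=\E^I[g_{I_1}+h_{I_1}\circ g_{I_2}]$. Since $h_{I_1}\circ h_{I_2}=h_{I_1}+h_{I_1}\circ(h_{I_2}-\one)$, induction yields
\begin{equation}\label{decomp}
h_I=\one+g_I-\Delta_I,\qquad\Delta_I=\delta_I+\E^I[\Delta_{I_1}+h_{I_1}\circ\Delta_{I_2}]\ge0,
\end{equation}
with $\Delta_I=\delta_I$ at a leaf.

In particular $\tilde h_I\le\one+g_I$, so $\delta_I\le(g_I-\tau)_+$. For fixed positions, the set $S=\{j:g_I(j)>\tau\}$ is a function of $(M_a,M_b)$. Proposition~\ref{prp:select} and the choice of $\eta$ therefore give
\[
\E\|\delta_I\|_1\le\E\big[\ip{\one_S}{W_I}-\tau|S|\big]\le\frac{CL\,\Gamma_INr}{\eta}+\frac1{1000\,T}.
\]
We now unroll \eqref{decomp}. Each index belongs to at most $2L+1$ nodes, so
\[
\E\|\Delta_{[T]}\|_1\le3\sum_I\E\|\delta_I\|_1\le CL^2\,\Gamma Nr/\eta+0.006 .
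\]
Finally, $\E g_{[T]}=0$ and $h_{[T]}\le1+\tau$. Hence
\[
\TV(P_j^M,P_0^M)=\E\big(1-\ell_{[T]}(j)\big)_+\le\E\big(1-h_{[T]}(j)\big)_+\le\E\Delta_{[T]}(j)+\tau .
\]
Averaging over $j$ completes the proof.
\end{proof}

Proposition~\ref{prp:weak} does not require Gaussian noise. Suppose, for instance, that the $\xi_j$ are pairwise uncorrelated and bounded by $\epsilon$, and that $m<\eta^2/\epsilon^2$. Then the indicator in (iii) vanishes for nonempty $S$, and we may take $r=m\epsilon^2/N$. So identification in one pass needs $mT\ge cN/(\epsilon^2L^6)$. Up to logarithms, this is the tradeoff of \cite{DS}, with their polynomial smallness condition on $\epsilon$ replaced by a condition on $m$.

\subsection{Gaussian Noise}

\begin{prp}\label{prp:gauss}
Consider the model \eqref{model}, with positions satisfying \eqref{gamma}. Suppose that $(D,f)$ has $\Gamma(\alpha+\beta+\lambda)\le1/20$ at scale $\sigma$, and that $\sigma_0\ge CL^5\sigma$. Then, for every $m$-bit sensor, there is a law $P_*$ such that
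\[
\frac1{|D|}\sum_{\theta\in D}\TV(P_\theta^M,P_*)\le\frac18 .
\]
\end{prp}

\begin{proof}
Put $\epsilon=\sigma/\sigma_0$ and $R=C\sqrt L$. The sensor may as well receive $(y_i-f(t_i))/\sigma_0$. Replace this by $[\epsilon d_\theta(t_i)+z_i]_R$. Averaged over $\theta\in D$, the probability that any sample changes is at most $\Gamma\alpha+1/100$. It remains to check (i)--(iii) for the new observations.

Given $t$, let $\phi_\theta(t,\cdot)$ be the density of a new observation with respect to the law of $[Z]_R$, where $Z\sim N(0,1)$. It is the conditional expectation of $\exp(\epsilon d_\theta Z-\epsilon^2d_\theta^2/2)$ given $[Z]_R$. Since $\epsilon R\le1$, it follows that $|\phi_\theta-1|\le C\epsilon R|d_\theta|$.

Let $\bar\phi$ be the average of the $\phi_\theta$ over $D$, so that $\bar\phi\ge1/2$. Take $\nu_t$ to have density $\bar\phi$, which gives $\xi_\theta=(\phi_\theta-\bar\phi)/\bar\phi$. The assumption on $\sigma_0$ makes $\epsilon R/\eta$ as small a constant as we wish. Therefore
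\[
\xi_\theta^2\le\frac{\eta^2}2\Big(d_\theta^2+\frac{w_D}{|D|}\Big).
\]
This proves (i). It also shows that $\|\xi_S\|^2\le\eta^2\max\{w_S,\,|S|w_D/|D|\}$. If $\|\xi_S\|^2\ge\eta^2|S|/m$, the larger of these two terms is at least $|S|/m$. Applying the definition of $\beta$ to $S$ and to $D$, we see that (iii) holds with $r=2\eta^2\beta$.

For (ii), let $\psi\in\R^D$. By $\bar\phi\ge1/2$ and Jensen's inequality,
\[
\E\ip\psi\xi^2\le2\sum_{k\ge1}\frac{\epsilon^{2k}}{k!}\,\E_t\Big(\sum_\theta(\Pi\psi)_\theta\,d_\theta(t)^k\Big)^2\le2\epsilon^2\,\psi^T\Pi K\Pi\psi .
\]
So (ii) and (iii) both hold with $r=2\eta^2(\beta+\lambda)$. Proposition~\ref{prp:weak} bounds the average distance to $P_0^M$ by $1/20+CL^2\eta$. The last term is below $1/100$ if $C_0$ is taken large, as we are free to do. The total is at most $1/20+1/100+1/20+1/100<1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
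Since $TJ<1/20$, some pair $(D,f)$ satisfies the hypothesis of Proposition~\ref{prp:gauss} with $\Gamma=T$. The probability of a correct output, averaged over $\theta\in D$, is then at most $1/|D|+1/8<2/3$.
\end{proof}

\section{Orthonormal Bases}

\subsection{Fourier and Hadamard Bases}

We return to \eqref{cs}. Let $\theta=\Phi x$, where $x$ is $s$-sparse and $\|x\|\le p\sigma_0$. Some bound on $x$ is needed because the memory is finite. Let $\mathcal R$ be the minimax value of $\E\|\hat x-x\|^2$ over this class and over all $m$-bit sensors, in a random sweep.

\begin{cor}\label{cor:flat}
Let $\Phi$ be the real Fourier basis or any normalized Hadamard matrix. If $p\ge2$ and $Cs\log^2p\le m\le p$, then
\[
\frac{c}{\log^{11}p}\cdot s\sigma_0^2\,\frac pm\ \le\ \mathcal R\ \le\ C\log^2p\cdot s\sigma_0^2\,\frac pm .
\]
The upper bound is attained by rounded linear measurements.
\end{cor}

\begin{proof}
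For the upper bound, take $n=\lfloor cm/\log p\rfloor$. Choose $A$ with $\|A\|^2\le9p/n$ and $\|A\Phi h\|^2\ge\|h\|^2/2$ for all $2s$-sparse $h$. A Gaussian matrix with entries of variance $1/n$ has these properties with positive probability, since $n\ge Cs\log p$ \cite[Ch.~9]{FR}.

The sensor accumulates \eqref{cs} with $C\log p$ bits per coordinate. The rounding error has norm at most $\sigma_0$, except on an overflow event of probability at most $p^{-2}$. That event adds at most $4\sigma_0^2$ to the risk. Otherwise, the error $h$ of least squares over the class has $\|A\Phi h\|$ at most twice the largest projection of the noise onto a span of $2s$ columns of $A\Phi$. A union bound over these spans gives $\E\|h\|^2\le C\sigma_0^2(p/n)s\log p$.

For the lower bound, let $\mathcal C$ consist of all columns in the Hadamard case. In the Fourier case, let it consist of the columns $\sqrt{2/p}\cos(2\pi jt/p)$ with $1\le j<p/2$. We will use at most $p$ signals at a time, so we may take $L=5\log p$. Put
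\[
\sigma=\frac{\sigma_0}{CL^5},\qquad\mu^2=\frac{c\,\sigma^2p}{m\log p}.
\]
Let $x$ equal $\mu$ on a uniform random $s$-subset $U$ of $\mathcal C$, and zero elsewhere. Condition on all but one randomly chosen element of $U$, and let $f$ be the signal that they form. Then $\theta$ is uniform on a set $D=\{f+\mu\Phi_j\}$ with $|D|\ge p/4$.

The functions $d_\theta$ have amplitude $a$ with $a^2\le2c/(m\log p)<1/m$, so $\alpha=\beta=0$. We claim that $\|\Pi K\Pi\|\le ea^2$. In the Hadamard case, $K=\cosh(a^2)\one\one^T+\sinh(a^2)\mathrm{Id}$, and the claim is immediate.

In the Fourier case, $\cos^k u$ is an average of exponentials $e^{\mathrm{i}lu}$ with $|l|\le k$. The term $l=0$ is annihilated by $\Pi$. For $l\ne0$, the map $j\mapsto lj \bmod p$ is at most $k$-to-one. Hence $\|\Pi K\Pi\|\le\sum_{k\ge1}ka^{2k}/k!\le ea^2$.

It follows that $\lambda\le4ema^2/p$. Since $\Gamma\le2p\log p$, Proposition~\ref{prp:gauss} applies when $c$ is small. Let $\hat U=\{j:\hat x_j>\mu/2\}$ if this set has at most $2s$ elements, and $\hat U=\emptyset$ otherwise. In both cases $\|\hat x-x\|^2\ge\mu^2|U\setminus\hat U|/4$. By Proposition~\ref{prp:gauss}, the remaining element of $U$ lies in $\hat U$ with probability at most $2s/|D|+1/8\le1/2$. Thus $\mathcal R\ge s\mu^2/8$.
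\end{proof}

\subsection{Block Transforms}

For other bases, a nonlinear sensor can do polynomially better than $p/m$. Let $\Phi$ be block diagonal, with normalized Hadamard blocks of size $B$. This family ranges from the identity basis, $B=1$, to the Hadamard basis, $B=p$.

\begin{cor}\label{cor:block}
Let $\Theta=\{\mu\Phi_j:j\in[p]\}$, observed by uniform sampling with $T=\lceil p\log^2p\rceil$. Put
\[
\mathcal F=\max\Big\{\frac Bm,\ \min\Big\{B,\sqrt{\frac pm}\Big\}\Big\}.
\]
There is an absolute constant $C$ such that, for $p\ge C$ and $\log^Cp\le m\le p$, an $m$-bit sensor can identify $\Theta$ if $\mu^2/\sigma_0^2\ge\mathcal F\log^Cp$, and none can if $\mu^2/\sigma_0^2\le\mathcal F/\log^Cp$.
\end{cor}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main}(b) with $f=0$, in units where $\sigma=1$. Write $a^2=\mu^2/B$. The assumption on $\mu$ makes $a<1$, so $\alpha=0$. The matrix $K-\one\one^T$ is block diagonal, with blocks
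\[
\frac Bp\big[(\cosh(a^2)-1)\one\one^T+\sinh(a^2)\mathrm{Id}\big].
\]
If $\mathcal F=B/m$, let $D$ be one block. Then $a^2<1/m$, so $\beta=0$, and $\lambda\le2m\mu^2/(Bp)$.

Otherwise let $D=\Theta$, so that $\lambda\le m(\mu^4+2\mu^2)/p^2$. For nonempty $S$, the inequality $w_S\ge|S|/m$ can hold on at most $ma^2$ blocks. Each block has probability $B/p$, and $w_S\le\mu^2$. Hence $\beta\le m\mu^4/p^2$. In both cases $TJ<1/20$ when $C$ is large.

For the upper bound, use units where $\sigma_0=1$, and let $C'$ be a large constant. If $a^2\ge C'\log p$, then with high probability the samples with $|y|>a/2$ are exactly those in the occupied block, and their signs are correct. The first $C'\log p$ of them identify the column.

If $a^2<C'\log p$, the assumption on $\mu$ forces $\mu^2\ge\max\{B/m,\sqrt{p/m}\}\log^Cp$. On a given block, any two of the $B+1$ possible signals differ by at least $a$ at half of the positions. So $k=\lceil(C'\log p)^2/a^2\rceil$ samples from the block determine its content by least squares, with error probability at most $p^{-2}$. A buffer of $m$ bits serves $g=\lfloor cm/(k\log p)\rfloor\ge1$ blocks at once, and with high probability it fills within $2kp/B$ samples. Scanning all blocks takes
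\[
\Big(\frac p{Bg}+1\Big)\frac{2kp}B\le\Big(\frac{p^2}{m\mu^4}+\frac p{\mu^2}\Big)\log^6p\le T
\]
samples, for $p$ and $C$ large.
\end{proof}

\section{Conclusion}

Under uniform sampling in Gaussian noise, the cost of limited memory is described, for every finite dictionary and up to polylogarithmic factors, by the rate \eqref{J}. A general nonlinear sensor gains no more than such factors over a comparator, a gated buffer and a bank of correlators. For the Fourier and Hadamard bases read in random order, even these circuits do not improve on linear measurements beyond logarithms, so noise folding there is a consequence of limited memory. For block transforms, the factor can be polynomially smaller than $p/m$.

Two restrictions remain. Our lower bound uses the unpredictability of future sampling positions, and does not cover an order known in advance. Also, the slack in Theorem~\ref{thm:main} is a power of $\log N$, which is large for classes such as $s$-sparse combinations of an arbitrary dictionary when $s$ is large. Corollary~\ref{cor:flat} avoids this loss only for the bases that it treats.

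\begin{thebibliography}{99}
\small

\bibitem{ABS} M.~Aliakbarpour, M.~Bun and A.~Smith. Hypothesis selection with memory constraints. In \emph{NeurIPS}, 2023.

\bibitem{ACD} E.~Arias-Castro, E.~J.~Cand\`es and M.~A.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59(1), 2013.

\bibitem{AE} E.~Arias-Castro and Y.~C.~Eldar. Noise folding in compressed sensing. \emph{IEEE Signal Process. Lett.}, 18(8), 2011.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L.~Nguyen and D.~P.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem{CD} E.~J.~Cand\`es and M.~A.~Davenport. How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.}, 34(2), 2013.

\bibitem{DS} Y.~Dagan and O.~Shamir. Detecting correlations with little memory and communication. In \emph{COLT}, 2018.

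\bibitem{DLTB} M.~A.~Davenport, J.~N.~Laska, J.~R.~Treichler and R.~G.~Baraniuk. The pros and cons of compressive sensing for wideband signal acquisition: noise folding versus dynamic range. \emph{IEEE Trans. Signal Process.}, 60(9), 2012.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GKLR} S.~Garg, P.~K.~Kothari, P.~Liu and R.~Raz. Memory-sample lower bounds for learning parity with noise. In \emph{RANDOM}, 2021.

\bibitem{GRT} S.~Garg, R.~Raz and A.~Tal. Extractor-based time-space lower bounds for learning. In \emph{STOC}, 2018.

\bibitem{GLM} A.~Gonen, S.~Lovett and M.~Moshkovitz. Towards a combinatorial characterization of bounded-memory learning. In \emph{NeurIPS}, 2020.

\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{SODA}, 2016.

\bibitem{Heg} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.

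\bibitem{Huber} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35(1), 1964.

\bibitem{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. In \emph{FOCS}, 2016.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61(8), 2008.

\bibitem{Shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NIPS}, 2014.

\bibitem{SD} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. In \emph{COLT}, 2015.

\bibitem{SVW} J.~Steinhardt, G.~Valiant and S.~Wager. Memory, communication, and statistical queries. In \emph{COLT}, 2016.

\bibitem{LPN} An optimal memory lower bound for learning parity with noise. Preprint, arXiv:2612.49123.

\bibitem{labels} Sample--memory tradeoffs for one-pass learning with noisy labels. Preprint, arXiv:2612.50783.

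\end{thebibliography}

\end{document}
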